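\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\clip}{\operatorname{clip}}

\title{Width-Free Differential Privacy from Propagating\\ Gaussian Neuron Noise and Blank Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Analog and photonic processors perturb the vectors that flow through a network, whereas DP-SGD perturbs every weight. Noise on neurons yields updates of low rank and is fed through later nonlinear layers, so neither the Gaussian mechanism nor composition over layers applies. We prove that it can nevertheless replace the noise of DP-SGD. Assume that every activation and error vector is clipped to unit norm and receives fresh $\cN(0,\sigma^2I)$ noise, and that Poisson batches are padded to a fixed size that leaves room for $k$ \emph{blank passes}, which carry noise only. Then training an $L$-layer network by Direct Feedback Alignment or backpropagation inherits the privacy accounting of DP-SGD with noise multiplier $1/\mu$, up to a slack $\xi$ per step and the probability of batch overflow. For fixed $\mu$ and $\sigma^2\log(2/\xi)\to0$, it suffices to take $k=(2+o(1))L/(\mu^2\sigma^4)$, for all widths, weights and nonlinearities. When layers are wide and most passes are blank, the variance of the update is at most $2+o(1)$ times that of DP-SGD. The constant $2$ is optimal for the class of computations we cover. Without the blank passes, one wide linear layer with large weights can lose all privacy at the same noise level.
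\end{abstract}

\section{Introduction}

The standard way to train a network with Differential Privacy (DP) is DP-SGD \cite{abadi}, which clips each example's update and adds an independent Gaussian to every weight. Analog hardware is noisy to begin with. Ohana et al.\ \cite{ohana} therefore proposed \emph{private-by-design} training, in which the noise of a photonic co-processor running Direct Feedback Alignment (DFA) \cite{nokland} supplies the privacy.

This proposal raises a general question: can noise on the \emph{neurons} do the work of noise on the \emph{weights}? There are two obstacles. First, an update is a sum of outer products, one per example. When the batch is smaller than the width, this sum has low rank and is far from any nondegenerate Gaussian matrix. Second, analog noise \emph{propagates}. A noisy activation is both a factor of one update and the input of the next layer. The signal to be hidden is thus a nonlinear function of the noise that should hide it.

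We give a positive answer for clipped signals and Gaussian noise, provided that the batch is padded with passes that carry no signal. The guarantee does not depend on what the network computes between two injections of noise.

\subsection{Related work}

Lee and Kifer \cite{lee} made DFA private by adding noise to every weight. The mechanism of \cite{ohana} adds it to the feedback signal only. The bound stated there grows with the widths, needs lower bounds on activations and their derivatives, and leaves subsampling open; we return to it in Remark~\ref{rem:both}. Noise in the forward pass is used for privacy in \cite{forward}, with a different gradient estimator and a rejection step.

The closest mathematical results concern noisy Gram matrices, following Blocki et al.\ \cite{blocki}. Sheffet \cite{sheffet} adds Wishart noise with more degrees of freedom than dimensions. Ding et al.\ \cite{ding} rotate Gaussian-perturbed records and need more records than dimensions. Lev et al.\ \cite{lev} obtain dimension-free bounds for a fresh Gaussian sketch with additive noise, and hence for products of sketches. Pierquin et al.\ \cite{pierquin} show that the Gram map contracts the divergence between shifted Gaussians. In these mechanisms the signal is fixed before the noise is drawn. We share their use of rotation invariance. For fixed signals it reduces our problem to comparing central and noncentral $\chi^2$ laws. Our contribution is the case of signals that depend on the noise, within and across layers.

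Our tools come from detection in Gaussian channels with feedback \cite{kailath,kzz}, and following a posterior along a Gaussian observation is the idea of stochastic localization \cite{eldan}. The one-layer problem is related to the subspace sampling theorem of Klartag and Regev \cite{kr}, which we do not use. Our last step is a continuous-time form of fully adaptive Gaussian composition \cite{st}. Padding Poisson batches to a fixed size is already done on digital accelerators \cite{chua}.

\subsection{Motivations and contributions}

We seek a guarantee that rests only on clipping and on the noise level, and holds for all weights. At layer $\ell$, the mechanism accumulates
\begin{equation}\label{eq:rule}
\Delta^\ell=\sum_{i=1}^{m+k}\underbrace{(u_i^\ell+\sigma g_i')}_{\text{noisy error}}\,{\underbrace{(h_i^{\ell-1}+\sigma g_i)}_{\text{noisy activation}}}^{\!\top}.
\end{equation}
Here $g_i,g_i'$ are standard Gaussian vectors, drawn afresh for each layer. The signals $u_i^\ell,h_i^{\ell-1}$ have norm at most $1$ and may depend on all earlier noise of pass $i$. Room is reserved for $m$ examples. In the other passes the signals are zero.

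\textbf{Privacy under arbitrary propagation.} Theorem~\ref{thm:main} shows that one such pass, accumulated with $k-1$ blank passes, is within $\xi$ in total variation of a post-processed scalar Gaussian mechanism. When $\sigma^2\log(2/\xi)\to0$ and $L/(k\sigma^2)\to0$, its parameter satisfies $\mu^2=(2+o(1))L/(k\sigma^4)$. The widths do not appear. The depth enters linearly, although the layers share hidden noise.

\textbf{The accounting of DP-SGD.} Theorem~\ref{thm:train} transfers the guarantees of Poisson-subsampled DP-SGD to the whole training run, with an explicit addition to $\delta$. The hardware noise need not be tunable: for any known $\sigma>0$, the number of blank passes sets the privacy level.

\textbf{Lower bounds.} For wide layers the constant $2$ cannot be improved over this class of signals (Proposition~\ref{prop:tight}). The noise of other examples cannot replace the blank passes in a guarantee that holds for all weights (Proposition~\ref{prop:noblank}).

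\section{Background}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $e_1$ for the first basis vector. Logarithms are natural, all maps are measurable, and arithmetic is exact.

\subsection{Learning with DFA and backpropagation}

\textbf{Forward pass.} Given weights $W^\ell\in\R^{n_\ell\times n_{\ell-1}}$ for $\ell\le L$ and an example $(x,y)$, set $h^0=x$, $z^\ell=W^\ell h^{\ell-1}$ and $h^\ell=\phi(z^\ell)$.

\textbf{Backward pass.} The output error is $u^L=\nabla_z\mathcal L(z^L,y)$. For $\ell<L$, set $u^\ell=f^\ell\odot\phi'(z^\ell)$, where
\begin{equation}\label{eq:feedback}
f^\ell=(W^{\ell+1})^\top u^{\ell+1}\quad\text{(backpropagation)},\qquad f^\ell=B^\ell u^L\quad\text{(DFA)},
\end{equation}
and the matrices $B^\ell$ are fixed. In both cases the example contributes $u^\ell(h^{\ell-1})^\top$ to the update of layer $\ell$.

\subsection{Noisy computations}

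The analysis uses only the following description of a pass, in units where the noise has variance $1$.

\begin{definition}[Noisy computation]\label{def:comp}
A noisy computation with $L$ layers and energy $\tau>0$ produces a sequence of \emph{reads}
\[
v_j=a_j(\omega,v_1,\dots,v_{j-1})+g_j\in\R^{d_j},\qquad j=1,\dots,J.
\]
The $g_j\sim\cN(0,I)$ and the internal randomness $\omega$ are independent. The \emph{signals} $a_j$ are arbitrary maps with $\|a_j\|^2\le\tau_j$, for constants $\tau_j>0$. Each read belongs to one fixed layer $\ell_j\in\{1,\dots,L\}$, and $\sum_{j:\ell_j=\ell}\tau_j\le\tau$ for every $\ell$. We write $v^\ell$ for the concatenation of the reads of layer $\ell$. A \emph{blank pass} has the same reads with all signals equal to zero.
\end{definition}

The reads of different layers may be interleaved in any order.

\subsection{Differential Privacy}

Two laws $P,Q$ are $(\varepsilon,\delta)$-indistinguishable if $P(A)\le e^\varepsilon Q(A)+\delta$ and $Q(A)\le e^\varepsilon P(A)+\delta$ for all events $A$. An algorithm is $(\varepsilon,\delta)$-DP if this holds for its output laws on any two datasets that differ by adding one example.

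\begin{definition}[Gaussian pair]
The pair $(P,Q)$ is \emph{$(\mu,\xi)$-Gaussian} if some Markov kernel maps $\cN(0,1)$ to $Q$ and maps $\cN(\mu,1)$ to a law within total variation distance $\xi$ of $P$.
\end{definition}

For $\xi=0$ this is the comparison that defines Gaussian DP \cite{drs}. The property is preserved by post-processing and by increasing $\mu$.

\begin{definition}[DP-SGD guarantee]
We call $(\varepsilon,\delta)$ a \emph{DP-SGD guarantee for $(q,\mu,T)$} if
\begin{equation}\label{eq:pair}
\big((1-q)\cN(0,1)+q\,\cN(\mu,1)\big)^{\otimes T}\quad\text{and}\quad\cN(0,1)^{\otimes T}
\end{equation}
are $(\varepsilon,\delta)$-indistinguishable.
\end{definition}

This is the pair evaluated by privacy accountants for $T$ steps with Poisson rate $q$ and noise multiplier $1/\mu$ \cite{abadi,zdw}. We also need one classical result from filtering.

\begin{proposition}[Innovations; \cite{kailath}, {\cite[Chapter 7]{ls}}]\label{prop:innov}
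Let $\Xi$ be a standard Brownian motion in a Euclidean space, for some filtration. Let $H$ be bounded and progressively measurable, let $V$ be measurable at time $0$, and put $X_t=\Xi_t+\int_0^tH_s\,ds$. Let $\cF_t$ be generated by $V$ and $X_{[0,t]}$, and let $\hat H_t$ be a progressive version of $\E[H_t\mid\cF_t]$. Then $X_t-\int_0^t\hat H_s\,ds$ is an $(\cF_t)$-Brownian motion. The law of $(V,X_{[0,t]})$ is equivalent to the product of the law of $V$ and Wiener measure, with density
\[
\exp\Big(\int_0^t\langle\hat H_s,dX_s\rangle-\frac12\int_0^t\|\hat H_s\|^2ds\Big).
\]
\end{proposition}

The first claim follows from L\'evy's characterization, and the second follows from the first by Girsanov's theorem.

\section{Differential Privacy from Propagating Noise}

\subsection{Clipping and blank passes}

Let $\clip(v)=v/\max(1,\|v\|)$ and $\operatorname{read}(v)=\clip(v)+\sigma g$, where each call draws a fresh $g\sim\cN(0,I)$. Algorithm~\ref{alg} uses each noisy read both in the update and in the rest of the pass. The matrices $\Delta^\ell$ of all iterations may be published. The batches and the individual reads stay secret.

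\begin{algorithm}[h]
\caption{Training with noisy neurons and blank passes}\label{alg}
\begin{algorithmic}[1]
\Require dataset, data-independent initial weights and $B^\ell$, noise $\sigma$, rate $q$, integers $m,k,T$, stepsize $\gamma$
\For{$T$ iterations}
\State Put each example in the batch independently with probability $q$; keep at most $m+k$ of them
\For{each example $(x,y)$ of the batch}
\State $\tilde h^0\gets\operatorname{read}(x)$
\State \textbf{for} $\ell=1,\dots,L-1$: $z^\ell\gets W^\ell\tilde h^{\ell-1}$, $\tilde h^\ell\gets\operatorname{read}(\phi(z^\ell))$
\State $z^L\gets W^L\tilde h^{L-1}$, $\tilde u^L\gets\operatorname{read}(\nabla_z\mathcal L(z^L,y))$
\State \textbf{for} $\ell=L-1,\dots,1$: compute $f^\ell$ by \eqref{eq:feedback} from the noisy errors, $\tilde u^\ell\gets\operatorname{read}(f^\ell\odot\phi'(z^\ell))$
\EndFor
\State Complete to $m+k$ passes with blank ones, in which every $\tilde h^{\ell-1}$ and $\tilde u^\ell$ is a call to $\operatorname{read}(0)$
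\State \textbf{for} all $\ell$: $\Delta^\ell\gets\sum_{\text{passes}}\tilde u^\ell(\tilde h^{\ell-1})^\top$, $W^\ell\gets W^\ell-\gamma\Delta^\ell$
\EndFor
\end{algorithmic}
\end{algorithm}

Assign $\tilde h^{\ell-1}$ and $\tilde u^\ell$ to layer $\ell$, and divide all reads by $\sigma$. For any weights and any example, a pass is then a noisy computation with energy $\tau=2/\sigma^2$. Its contribution to $\Delta^\ell$ is a block of $\sigma^2v^\ell(v^\ell)^\top$. Further noise that enters before a clipping, independently across passes, can be included in $\omega$. This covers the noise of an optical projection.

\begin{remark}\label{rem:both}
Noise on the activations is needed. Suppose the inputs enter $\Delta^1$ without noise, and one batch contains a single input outside the span of the inputs of a neighboring batch. Take $r$ orthogonal to that span but not to this input. Then $\Delta^1r=0$ for the neighboring batch, while $\Delta^1r\neq0$ almost surely for the first. This applies to the rule of \cite{ohana} when the batch is smaller than the input dimension. Proposition~3 of that paper composes over columns that share one noise realization, and we do not rely on it.
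\end{remark}

\subsection{An accumulated pass is a signal along a hidden direction}

Fix a noisy computation. Run it once, along with $k-1$ independent blank passes whose reads at layer $\ell$ are $g_2^\ell,\dots,g_k^\ell$. Let $P$ be the joint law of the Gram matrices
\begin{equation}\label{eq:gram}
G^\ell=v^\ell(v^\ell)^\top+\sum_{i=2}^kg_i^\ell(g_i^\ell)^\top,\qquad\ell=1,\dots,L.
\end{equation}
Let $Q$ be their law when all $k$ passes are blank.

Now draw $w^1,\dots,w^L$ independently and uniformly on the unit sphere of $\R^k$. With independent standard Gaussian matrices $Z_j\in\R^{k\times d_j}$, define recursively
\begin{equation}\label{eq:hidden}
Y_j=w^{\ell_j}a_j^\top+Z_j,\qquad a_j=a_j\big(\omega,Y_1^\top w^{\ell_1},\dots,Y_{j-1}^\top w^{\ell_{j-1}}\big).
\end{equation}
Let $Y^\ell$ be the matrices $Y_j$ of layer $\ell$, placed side by side.

\begin{lemma}\label{lem:rot}
The matrices $(Y^\ell)^\top Y^\ell$ have joint law $P$. If instead $Y_j=Z_j$ for all $j$, they have joint law $Q$.
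\end{lemma}

\begin{proof}
Condition on the directions and complete each $w^\ell$ to an orthonormal basis $w^\ell,w_2^\ell,\dots,w_k^\ell$. The vectors $Z_j^\top w^{\ell_j}$ and $Z_j^\top w_i^{\ell_j}$ are independent standard Gaussians. So $v_j=Y_j^\top w^{\ell_j}$ follows Definition~\ref{def:comp}, and the vectors $Y_j^\top w_i^{\ell_j}=Z_j^\top w_i^{\ell_j}$ form independent blank passes. Expanding $(Y^\ell)^\top Y^\ell$ in this basis gives \eqref{eq:gram}. The second claim is the case of zero signals.
\end{proof}

The algorithm performs no rotation. The directions only express what accumulation forgets.

\subsection{Theoretical analysis}

The following theorem is the main result.

\begin{theorem}[Privacy of a noisy computation]\label{thm:main}
Consider any noisy computation with $L$ layers and energy $\tau$, with any number of reads of any dimensions. Let $\eta\in(0,1]$, $\xi\in(0,1)$ and $k\ge48L\tau/\eta$. Then the pair $(P,Q)$ defined by \eqref{eq:gram} is $(\mu,\xi)$-Gaussian, where
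\begin{equation}\label{eq:mu}
\mu^2=\frac{L\tau}{2k}\Big[(1+\eta)^3\,\tau+\frac{24}{\eta}\log\frac2\xi\Big].
\end{equation}
\end{theorem}

We outline the argument here; Appendix~\ref{app:main} gives the complete proof. We reveal the matrices \eqref{eq:hidden} in continuous time, so that each layer takes time $\tau$. The observer sees a Brownian motion with a drift, which is the posterior mean of the hidden drift. It suffices to show that the integral of its squared norm, its \emph{energy}, is at most $\mu^2$ with probability $1-\xi$.

Whatever the signal is, this squared norm is at most about $2\kappa/k$, where $\kappa$ is the relative entropy of the posterior of the current direction $w^\ell$. In turn, $2\kappa$ is controlled by the energy seen by a second observer who is told $w^\ell$. That observer gains at most $s$ from a time $s$ spent in layer $\ell$. What the other layers add is bounded in the same way by a third observer, and so on. Each new observer costs a factor of about $L\tau/k$, so the recursion converges. Its leading term is $L\int_0^\tau(s/k)\,ds=L\tau^2/(2k)$.

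\begin{remark}
Adaptive composition does not give the linear dependence on $L$. It lets a layer depend on earlier \emph{outputs}, whereas here it depends on earlier \emph{hidden reads}. Treating the whole network as one layer of energy $L\tau$ would give $L^2$ in place of $L$.
\end{remark}

\begin{theorem}[Privacy of training]\label{thm:train}
Let $\eta\in(0,1]$, $\xi\in(0,1)$, $k\ge96L/(\eta\sigma^2)$ and
\begin{equation}\label{eq:mutrain}
\mu^2\ge\frac{2L}{k\sigma^4}\Big[(1+\eta)^3+\frac{12\sigma^2}{\eta}\log\frac2\xi\Big].
\end{equation}
Let $(\varepsilon,\delta)$ be a DP-SGD guarantee for $(q,\mu,T)$, and put $\zeta=\Prob[\operatorname{Bin}(N,q)>m]$. On datasets of at most $N$ examples, the sequence of all updates of Algorithm~\ref{alg} is
\[
\big(\varepsilon,\ \delta+e^\varepsilon Tq(\xi+\zeta)\big)\text{-DP}.
\]
For fixed $\mu>0$ and $\sigma^2\log(2/\xi)\to0$, the conditions can be met with $k=(2+o(1))L/(\mu^2\sigma^4)$, uniformly in $L$ and in the widths.
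\end{theorem}

\begin{proof}
Let $D'$ be $D$ with one added example, and fix the current weights. Let $K$ be the kernel given by Theorem~\ref{thm:main} for the pass of that example, with $\tau=2/\sigma^2$.

We simulate one iteration from a real number $s$. Draw a batch from $D$. If it has more than $m$ examples, ignore $s$ and run the iteration on this batch. Otherwise, run its examples and complete them to $m$ passes with blank ones. Obtain the contribution of the other $k$ passes from the appropriate blocks of $\sigma^2G^\ell$, where $(G^\ell)_\ell\sim K(s)$.

If $s\sim\cN(0,1)$, the result has the law of the update on $D$. This is also its law on $D'$ given that the added example is not drawn. If $s\sim\cN(\mu,1)$, the result is within $\xi+\zeta$ of its law on $D'$ given that the example is drawn. So the mixture in \eqref{eq:pair} produces the update on $D'$ up to $q(\xi+\zeta)$.

Chain these simulations, feeding in one coordinate of \eqref{eq:pair} per iteration. The kernels are built from conditional laws, so they can be chosen measurable in the weights. The second law of \eqref{eq:pair} is mapped to the run on $D$. By a step-by-step coupling, the first is mapped to within $Tq(\xi+\zeta)$ of the run on $D'$. Post-processing gives the privacy claim.

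For the last claim, take $\eta=(\sigma^2\log(2/\xi))^{1/2}$ and the least $k$ satisfying \eqref{eq:mutrain}. The bracket equals $(1+\eta)^3+12\eta\to1$. The other condition on $k$ holds once $\eta\ge48\mu^2\sigma^2$, which is true for small $\sigma$.
\end{proof}

\section{Cost of the mechanism and lower bounds}\label{sec:cost}

The proofs for this section are in Appendix~\ref{app:cost}.

\paragraph{Variance and bias.} Privacy required no assumption on the network. Neither does the variance bound below, but the bias bound does.

\begin{proposition}\label{prop:util}
Fix the weights and the batch in Algorithm~\ref{alg}.
\begin{enumerate}
\item[(i)] The variance per weight satisfies
\[
\frac{\E\|\Delta^\ell-\E\Delta^\ell\|_F^2}{n_\ell n_{\ell-1}}\le(m+k)\,\sigma^4\Big(1+\frac1{n_\ell\sigma^2}\Big)\Big(1+\frac1{n_{\ell-1}\sigma^2}\Big).
\]
\item[(ii)] Suppose that all $W^\ell$ and $B^\ell$ have Frobenius norm at most $\Gamma$, where $\Gamma\ge1$, and that $\phi$, $\phi'$ and $\nabla_z\mathcal L(\cdot,y)$ are $1$-Lipschitz. Then the mean contribution of an example to $\Delta^\ell$ is within $(3\Gamma)^{2L}\sigma$, in Frobenius norm, of its clipped contribution at $\sigma=0$.
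\end{enumerate}
\end{proposition}

With the same clipping, DP-SGD has sensitivity $\sqrt L$ and adds variance $L/\mu^2$ per weight. In the asymptotic regime of Theorem~\ref{thm:train}, and for widths much larger than $\sigma^{-2}$, the bound in (i) is $(2+o(1))(1+m/k)$ times this value. The ratio tends to $4$ when $m=k$, and to $2$ when $m=o(k)$. The widths may be far larger than the rank $m+k$ of the update.

\paragraph{The constant is optimal.} The lower bound already holds for the blocks $\Delta^\ell$, without the rest of the Gram matrices.

\begin{proposition}\label{prop:tight}
Fix $L$ and $0<\mu<\mu_0$. Let $k\to\infty$ and $\xi\to0$, with $2L/(k\sigma^4)\to\mu_0^2$. Compare the updates \eqref{eq:rule} over $k$ passes when one pass has all its signals equal to $e_1$ and the others are blank, and when all are blank. If the widths grow fast enough, this pair is eventually not $(\mu,\xi)$-Gaussian.
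\end{proposition}

\paragraph{Blank passes are needed.} Passes on real examples carry just as much noise. However, propagation correlates their two factors, and an observer can exploit this.

\begin{proposition}\label{prop:noblank}
Let $M\to\infty$ with $\sigma^4\sqrt M\log M\to0$. Take one linear layer with loss $\frac12\|z-y\|^2$ and weights $W^1=\Gamma e_1e_1^\top$, where $\Gamma=1/(2\sigma\sqrt{\log M})$. Accumulate $M-1$ passes on the example $(0,0)$ and a last pass, which is either on $(e_1,0)$ or blank. If the widths grow fast enough, the total variation distance between the two laws of $\Delta^1$ tends to $1$.
\end{proposition}

So without padding, a guarantee for all weights and widths needs a variance per weight $M\sigma^4$ of order at least $\sqrt M/\log M$. If half of the passes are blank, a constant suffices for fixed $\mu$ and $\xi$.

\section{Conclusion and Outlooks}

With clipping and blank passes, Gaussian noise on neurons gives the privacy accounting of DP-SGD up to an explicit addition to $\delta$. This holds at any width, however the noise propagates. It gives a rigorous form to the private-by-design training proposed in \cite{ohana}, for both DFA and backpropagation.

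The result concerns a model of hardware, and we report no experiments. The noise of a read must be Gaussian, isotropic, independent of the signal and added after clipping. Quantizing the reads before they are multiplied is not covered. The lower-order constants in \eqref{eq:mu} are too large to be useful for batches of a few hundred passes. We also do not claim the accuracy of DP-SGD, since we bound the bias only for weights of bounded Frobenius norm.

Two questions follow. One is whether a bound on the weights makes the blank passes unnecessary, since Proposition~\ref{prop:noblank} uses large weights. The other is how much of Theorem~\ref{thm:main} survives for signal-dependent noise such as photon shot noise.

\appendix
\section{Complete proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{A direction of low relative entropy hides any signal}

\begin{lemma}\label{lem:sphere}
Let $w$ be a random unit vector of $\R^k$ whose law has relative entropy $\kappa$ with respect to the uniform law. Let $b$ be a random vector with $\|b\|\le1$, which may depend on $w$. Then, for every $\eta>0$,
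\[
\big\|\E[wb^\top]\big\|_F^2\le\frac{1+\eta}{k}\Big(2\kappa+\frac1\eta\Big).
\]
\end{lemma}

\begin{proof}
Let $r$ be a unit vector and let $w_0$ be uniform on the sphere. For every integer $i\ge1$,
\[
\E\langle r,w_0\rangle^{2i}=\frac{(2i-1)!!}{k(k+2)\cdots(k+2i-2)}\le\frac{(2i-1)!!}{k^i}.
\]
Comparing with a Gaussian term by term gives $\E\exp(\lambda k\langle r,w_0\rangle^2/2)\le(1-\lambda)^{-1/2}$ for $0<\lambda<1$. The Donsker--Varadhan inequality then gives
\[
\frac{\lambda k}2\,\E\langle r,w\rangle^2\le\kappa+\frac12\log\frac1{1-\lambda}.
\]
Take $\lambda=1/(1+\eta)$ and use $\log(1+1/\eta)\le1/\eta$. This bounds $\|\E ww^\top\|_{\rm op}$ by the right-hand side of the lemma. Finally, for any matrix $A$ with $\|A\|_F=1$,
\[
\langle A,\E[wb^\top]\rangle=\E[w^\top Ab]\le\big(\E\|A^\top w\|^2\big)^{1/2}\le\|\E ww^\top\|_{\rm op}^{1/2}.\qedhere
\]
\end{proof}

\subsection{Continuous time}

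We may assume that all reads have the same dimension $d$. Indeed, we can pad the signals with zeros and let them ignore the new coordinates; the original Gram matrices are then submatrices of the new ones. By enlarging some $\tau_j$, or adding a read with zero signal, we may also assume that $\sum_{j:\ell_j=\ell}\tau_j=\tau$ for each $\ell$.

Put $R=L\tau$ and split $[0,R)$ into consecutive intervals $I_j$ of lengths $\tau_j$. Let $\Xi$ be a standard Brownian motion in $\R^{k\times d}$, independent of $\omega$ and of the directions. For $t\in I_j$ set $\ell(t)=\ell_j$, and define
\[
H_t=\frac{w^{\ell_j}a_j^\top}{\sqrt{\tau_j}},\qquad X_t=\Xi_t+\int_0^tH_s\,ds.
\]
Here $Y_j$ is the increment of $X$ over $I_j$ divided by $\sqrt{\tau_j}$, and $a_j$ is computed from $Y_1,\dots,Y_{j-1}$ as in \eqref{eq:hidden}. Then $H$ is adapted, $\|H_t\|_F\le1$, and the $Y_j$ satisfy \eqref{eq:hidden}. By Lemma~\ref{lem:rot}, one fixed map sends the law of $X$ to $P$ and Wiener measure to $Q$. It suffices to show that these two laws on paths form a $(\mu,\xi)$-Gaussian pair.

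For $S\subseteq\{1,\dots,L\}$, let $\cF_t^S$ be generated by $X_{[0,t]}$ and $(w^\ell)_{\ell\in S}$. Define
\[
H_t^S=\E[H_t\mid\cF_t^S],\qquad\cE_t^S=\int_0^t\|H_s^S\|_F^2\,ds\le R.
\]
Let $\Lambda_t^S$ be the density of Proposition~\ref{prop:innov} for $V=(w^\ell)_{\ell\in S}$. Then
\begin{equation}\label{eq:lr}
\log\Lambda_t^S=\cM_t^S+\tfrac12\cE_t^S,\qquad\E\big[1/\Lambda_t^S\big]=1,
\end{equation}
where $\cM_t^S=\int_0^t\langle H_s^S,dX_s-H_s^S\,ds\rangle$ is a continuous martingale with quadratic variation $\cE_t^S$.

\subsection{Revealing one more direction}

For a random variable $U$ and $\beta>0$, let $\Psi_\beta(U)=\beta^{-1}\log\E e^{\beta U}$. This functional is monotone and convex in $U$, and nondecreasing in $\beta$. For constants $\theta>0$ and $c$, it satisfies $\Psi_\beta(\theta(U+c))=\theta(\Psi_{\beta\theta}(U)+c)$. We fix
\[
c=\frac1\eta,\qquad\alpha=\frac\eta6,\qquad\theta=\frac{(1+\eta)R}{k},\qquad\beta=\frac\alpha\theta,\qquad\rho=(1+\eta)\theta.
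\]
The assumption $k\ge48R/\eta$ gives $\rho\le\eta/12$. Put $F_S(t)=c+\Psi_\beta(\cE_t^S)$.

\begin{lemma}\label{lem:step}
For almost every $t$ with $\ell(t)\notin S$, we have $\Psi_\beta\big(R\|H_t^S\|_F^2\big)\le\rho\,F_{S\cup\{\ell(t)\}}(t)$.
\end{lemma}

\begin{proof}
Write $\ell=\ell(t)$ and $S'=S\cup\{\ell\}$. Under the product measure of Proposition~\ref{prop:innov}, $w^\ell$ is uniform and independent of $\cF_t^S$. By Bayes' rule, the true conditional law of $w^\ell$ given $\cF_t^S$ has density $\Lambda_t^{S'}/\Lambda_t^S$ with respect to the uniform law. By \eqref{eq:lr}, its relative entropy $\kappa$ satisfies
\[
2\kappa=\E\big[\,2\cM_t^{S'}+\cE_t^{S'}-2\log\Lambda_t^S\;\big|\;\cF_t^S\big].
\]
Apply the conditional Jensen inequality, and regroup the exponent using $6\alpha=\eta$:
\[
\E e^{2\alpha\kappa}\le\E\Big[\Big(e^{\eta\cM_t^{S'}-\eta^2\cE_t^{S'}/2}\Big)^{1/3}\Big((\Lambda_t^S)^{-\eta}\Big)^{1/3}\Big(e^{3\alpha(1+\eta)\cE_t^{S'}}\Big)^{1/3}\Big].
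\]
The first expression in parentheses has mean $1$, because the quadratic variation is bounded. The second has mean at most $1$, by \eqref{eq:lr}, Jensen's inequality and $\eta\le1$. H\"older's inequality therefore gives
\[
\Psi_\alpha(2\kappa)\le(1+\eta)\,\Psi_{3\alpha(1+\eta)}(\cE_t^{S'})\le(1+\eta)\,\Psi_\beta(\cE_t^{S'}).
\]
The last step uses $3\alpha(1+\eta)=3\rho\beta\le\beta$.

Lemma~\ref{lem:sphere}, applied conditionally on $\cF_t^S$ with $b=a_j/\sqrt{\tau_j}$, gives $R\|H_t^S\|_F^2\le\theta(2\kappa+c)$. Hence
\[
\Psi_\beta\big(R\|H_t^S\|_F^2\big)\le\theta\big(\Psi_\alpha(2\kappa)+c\big)\le\rho\,F_{S'}(t).\qedhere
\]
\end{proof}

\subsection{The recursion over revealed layers}

Let $\lambda_S(t)$ be the length of $\{s\le t:\ell(s)\in S\}$, so that $\lambda_S(t)\le|S|\tau$. The variable $\cE_t^S$ is the average over $s\in[0,R)$ of $R\|H_s^S\|_F^2\mathbf 1_{s\le t}$. By convexity,
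\[
\Psi_\beta(\cE_t^S)\le\frac1R\int_0^t\Psi_\beta\big(R\|H_s^S\|_F^2\big)\,ds.
\]
The integrand is at most $R$ when $\ell(s)\in S$. Otherwise Lemma~\ref{lem:step} applies. Since all $F_S$ are nonnegative,
\begin{equation}\label{eq:rec}
F_S(t)\le c+\lambda_S(t)+\frac\rho R\int_0^tF_{S\cup\{\ell(s)\}}(s)\,ds.
\end{equation}

We use \eqref{eq:rec} three times. First, let $A_i=\max_{|S|\le i}F_S(R)$ for $i\ge0$. Each $F_S$ is nondecreasing, so $A_i\le c+i\tau+\rho A_{i+1}$. Since $A_i\le c+R$ for all $i$ and $\rho\le1/2$, iteration gives
\[
A_2\le\sum_{i\ge0}2^{-i}\big(c+(2+i)\tau\big)=2c+6\tau.
\]
Second, for a single layer, $\rho\le\eta/12$ gives
\[
F_{\{\ell\}}(t)\le c+\lambda_{\{\ell\}}(t)+\rho A_2\le2c+\lambda_{\{\ell\}}(t)+\frac{\eta\tau}2.
\]
Third, take $S=\emptyset$. While $s$ runs through the intervals of layer $\ell$, the value $\lambda_{\{\ell\}}(s)$ runs from $0$ to $\tau$ at unit speed. So $\int_0^R\lambda_{\{\ell(s)\}}(s)\,ds=L\tau^2/2=R\tau/2$, and
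\[
\Psi_\beta(\cE_R^\emptyset)\le\rho\Big(2c+\frac{(1+\eta)\tau}2\Big).
\]
By Markov's inequality, with probability at least $1-\xi$,
\[
\cE_R^\emptyset\le\Psi_\beta(\cE_R^\emptyset)+\frac1\beta\log\frac1\xi
\le\frac R{2k}\Big[(1+\eta)^3\tau+\frac{4(1+\eta)^2}\eta+\frac{12(1+\eta)}\eta\log\frac1\xi\Big].
\]
Since $\eta\le1$ and $16\le24\log2$, the right-hand side is at most the value $\mu^2$ in \eqref{eq:mu}. Thus
\begin{equation}\label{eq:energy}
\Prob\big[\cE_R^\emptyset>\mu^2\big]\le\xi.
\end{equation}

\subsection{From bounded energy to a Gaussian pair}

The processes $H^\emptyset$, $\cE^\emptyset$ and $\Lambda^\emptyset$ are functionals of the path $X$. Let $\mathbb W$ be Wiener measure, so that $X$ has law $\Lambda_R^\emptyset\mathbb W$. Let $t^*$ be the first time at which $\cE^\emptyset$ reaches $\mu^2$, or $R$ if there is none. Then $\mathbb W'=\Lambda_{t^*}^\emptyset\mathbb W$ is a probability measure.

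On the event $\{\cE_R^\emptyset\le\mu^2\}$, the process $H^\emptyset$ vanishes almost everywhere after $t^*$, so $\Lambda_{t^*}^\emptyset=\Lambda_R^\emptyset$. By \eqref{eq:energy}, $\mathbb W'$ is within total variation distance $\xi$ of the law of $X$.

Put $\nu=(\mu^2-\cE_{t^*}^\emptyset)^{1/2}$. Adjoin to the path a real variable $g$ whose conditional law is $\cN(0,1)$ under $\mathbb W$ and $\cN(\nu,1)$ under $\mathbb W'$. The likelihood ratio of the extended laws is $\exp(\mu U-\mu^2/2)$, where
\[
\mu U=\int_0^{t^*}\langle H_s^\emptyset,dX_s\rangle+\nu g.
\]
Under $\mathbb W$, integrating out $g$ and using the exponential martingale gives, for every real $x$,
\[
\E_{\mathbb W}\,e^{x\mu U}=e^{x^2\mu^2/2}\;\E_{\mathbb W}\exp\Big(x\int_0^{t^*}\langle H_s^\emptyset,dX_s\rangle-\frac{x^2}2\cE_{t^*}^\emptyset\Big)=e^{x^2\mu^2/2}.
\]
So $U\sim\cN(0,1)$ under $\mathbb W$, and therefore $U\sim\cN(\mu,1)$ under $\mathbb W'$. The likelihood ratio is a function of $U$, so the conditional law of the path given $U$ is the same under both measures. This conditional law is a kernel that maps $\cN(0,1)$ to $\mathbb W$ and $\cN(\mu,1)$ to $\mathbb W'$. Theorem~\ref{thm:main} follows.\qed

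\section{Proofs for Section~\ref{sec:cost}}\label{app:cost}

\subsection{Proof of Proposition~\ref{prop:util}}

(i) Given everything before it, a read of dimension $n$ has expected squared norm at most $1+n\sigma^2$. Conditioning twice, each pass satisfies
\[
\E\|\tilde u^\ell(\tilde h^{\ell-1})^\top\|_F^2\le(1+n_\ell\sigma^2)(1+n_{\ell-1}\sigma^2).
\]
The $m+k$ passes are independent, so their variances add.

(ii) Let $h^\ell,u^\ell$ be the clipped signals, before their own noise is added. Bars denote the values at $\sigma=0$. The \emph{deviation} of a vector is the root mean square of its distance to its value at $\sigma=0$. Suppose that all signals and preactivations computed so far have deviation at most $s$, where $s\ge\sigma$.

Multiplying a noisy read by a matrix of Frobenius norm at most $\Gamma$ gives deviation at most $\Gamma(s+\sigma)\le2\Gamma s$. This bounds the deviation of the next $z^\ell$ or $f^\ell$. The maps $\clip$, $\phi$ and $\nabla_z\mathcal L$ do not increase deviations. Since $|\phi'|\le1$ and $\|\bar f^\ell\|\le\Gamma$,
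\[
\|f^\ell\odot\phi'(z^\ell)-\bar f^\ell\odot\phi'(\bar z^\ell)\|\le\|f^\ell-\bar f^\ell\|+\Gamma\|z^\ell-\bar z^\ell\|,
\]
so a backward step gives deviation at most $3\Gamma s$. There are $2L-1$ steps, so all deviations are at most $(3\Gamma)^{2L-1}\sigma$.

Drop the layer indices and write $\tilde h=h+\sigma g$. The noise of $\tilde u$ is drawn later, so $\E[\tilde u\tilde h^\top]=\E[uh^\top]+\sigma\E[ug^\top]$. The coordinates of $g$ are orthonormal in $L^2$, so Bessel's inequality gives $\|\E[ug^\top]\|_F^2\le\E\|u\|^2\le1$. Also $\|uh^\top-\bar u\bar h^\top\|_F\le\|u-\bar u\|+\|h-\bar h\|$. The bias is thus at most $2(3\Gamma)^{2L-1}\sigma+\sigma\le(3\Gamma)^{2L}\sigma$.\qed

\subsection{What a wide update reveals}\label{app:wide}

In both lower bounds, we take all widths equal to $n$. Every signal is a multiple of $e_1$ and depends only on first coordinates of earlier reads. Fix a layer, and let the vectors $a$ and $b$ list the first coordinates of $\tilde u$ and $\tilde h$ over the passes. Their joint law does not depend on $n$.

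We have $\Delta_{11}=\langle a,b\rangle$. Given $(a,b)$, the entries $\Delta_{1j}$ for $j\ge2$ are independent $\cN(0,\sigma^2\|a\|^2)$ variables. Likewise, the $\Delta_{j1}$ are independent $\cN(0,\sigma^2\|b\|^2)$ variables. By the law of large numbers, for any real $x$,
\[
\frac1{(n-1)\sigma^2}\sum_{j\ge2}\big(\Delta_{1j}^2+x^2\Delta_{j1}^2\big)+2x\Delta_{11}\;\longrightarrow\;\|a+xb\|^2
\]
in probability as $n\to\infty$, with the other parameters fixed. If $n$ grows fast enough, an observer of $\Delta$ thus knows $\|a+xb\|^2/\sigma^2$ up to $o_P(1)$, under both hypotheses.

\subsection{Proof of Proposition~\ref{prop:tight}}

Let $\Sigma$ be the sum over the layers of $\|a+b\|^2/(2\sigma^2)$, and put $\tau=2/\sigma^2$. If all passes are blank, $\Sigma\sim\chi^2_{kL}$. Otherwise $\Sigma$ is a noncentral $\chi^2_{kL}$ with noncentrality $L\tau$. We have $L\tau/\sqrt{2kL}\to\mu_0$ and $\tau=o(k)$. Hence $(\Sigma-kL)/\sqrt{2kL}$ converges in law to $\cN(0,1)$ in the first case and to $\cN(\mu_0,1)$ in the second.

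By Appendix~\ref{app:wide}, the observer can approximate this statistic and compare it with $\mu_0/2$. So the total variation distance of the pair is at least $2\Phi(\mu_0/2)-1-o(1)$, where $\Phi$ is the standard normal distribution function. A $(\mu,\xi)$-Gaussian pair has distance at most $2\Phi(\mu/2)-1+\xi$, which is eventually smaller.\qed

\subsection{Proof of Proposition~\ref{prop:noblank}}

The hypothesis gives $\sigma\to0$, $\Gamma\to\infty$ and $\Gamma^2/\sigma^2=1/(4\sigma^4\log M)\gg\sqrt M$. Consider $\Sigma=\|a-\Gamma b\|^2/\sigma^2$.

A pass on $(0,0)$ has $b_i=\sigma g_i$ and $a_i=\clip(\Gamma b_i)+\sigma g_i'$, with $g_i,g_i'$ standard Gaussians. With probability at least $1-2/M$, all $|g_i|$ are at most $2\sqrt{\log M}$ and no clipping occurs. These passes then contribute $\sum_{i<M}(g_i')^2=M+O_P(\sqrt M)$ to $\Sigma$.

If the last pass is blank, it contributes $(g_M'-\Gamma g_M)^2=O_P(\Gamma^2)=o_P(\Gamma^2/\sigma^2)$. If it is on $(e_1,0)$, then $b_M=1+o_P(1)$ and $a_M=O_P(1)$, so it contributes $(1+o_P(1))\Gamma^2/\sigma^2$. By Appendix~\ref{app:wide}, the observer can compare $\Sigma$ with $M+\Gamma^2/(2\sigma^2)$. This test is correct with probability tending to $1$ under both hypotheses.\qed

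\end{document}
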